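# Strict Saddles in the Energy Landscape of ReLU and Tanh Predictive Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network by minimising an energy, first over the activities and then over the weights. Innocenti, Achour, Singh and Buckley proved that certain zero-rank saddles of the equilibrated energy of deep linear networks are strict, and conjectured that all its saddles are. For non-linear networks their evidence was experimental. Here we prove the conjecture for generic data in two classes of non-linear networks, of any depth and widths. For positively homogeneous networks, including ReLU, convolutional and max-pooling architectures, every critical point is a strict saddle or a global minimum, for all inputs and almost all labels. For tanh networks with more than twice as many samples as weights, every critical point is a strict saddle or a non-degenerate local minimum, for almost all datasets. The second proof uses the Ax–Schanuel theorem to control inference equilibria that have no closed form. Both statements fail for the mean squared error loss. Finally, no condition on the data is needed once the last hidden layer has as many neurons as there are samples, and this width is sharp for ReLU networks.

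## 1 Introduction

Predictive coding is a local alternative to backpropagation in which each layer predicts the activity of the next [28]. For given weights, the activities relax to a minimum of the total squared prediction error, called the energy. The weights then descend the same energy. Learning therefore takes place on the *equilibrated energy*, which can differ greatly from the mean squared error (MSE) loss.

One difference concerns saddle points. Gradient methods avoid *strict* saddles, which have a direction of negative curvature [10, 18]. The MSE loss of a deep network also has *non-strict* saddles, to which these guarantees do not apply [1, 17]. Innocenti et al. [14] computed the equilibrated energy of a deep linear network and proved that its critical points with $W_L=0$ and $W_{L-1}\cdots W_1=0$ are strict saddles (their Theorem 3). They observed similarly fast escape in tanh, ReLU and convolutional networks, and conjectured that the equilibrated energy has no non-strict saddle. The statement still appears as a conjecture in [12], and we know of no published proof for non-linear networks (see §A.2).

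Their method needs an explicit solution of the inference problem. In a deep non-linear network this problem is non-convex and can have several solutions, so the equilibrated energy need not even be differentiable. We instead study the energy jointly in weights and activities, and ask how a critical point without negative curvature could move when the data are varied. This approach covers critical points of every rank.

We fix the setting in §2, state the theorems in §3 and give examples that delimit them in §4. Implications and limitations are discussed in §5. Appendix A reviews related work and contains the proofs.

### 1.1 Summary of contributions

- We extend the zero-rank theorem of [14] to all locally Lipschitz activations and all critical points with a rank-deficient last hidden layer, with an explicit curvature bound (Theorem 1).
- We prove the conjecture for positively homogeneous networks, for all inputs and almost all labels, and rule out sub-optimal local minima (Theorem 2). Depth, widths and sample size are arbitrary, and non-differentiable points are included.
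- We prove the conjecture for tanh networks with $p$ weights, for almost all datasets of size $N>2p$, and show that all local minima are non-degenerate (Theorem 3).
- We show that genericity cannot be dropped from Theorem 2, and that the local minima in Theorem 3 need not be global (§4).

## 2 Preliminaries

**Notation.** The $N$ inputs and labels are the columns of $X\in\mathbb R^{d_x\times N}$ and $Y\in\mathbb R^{d_y\times N}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. We omit the factor $1/N$ that [14] places in front of the loss and the energy.

**Definition 1.** *Strict and non-strict saddles.* For a real function $f$ on a Euclidean space, let
$$\kappa_f(\omega)=\liminf_{\omega'\to\omega}\frac{2\,(f(\omega')-f(\omega))}{\|\omega'-\omega\|^2}.$$
A point $\omega$ is *second-order critical* if $\kappa_f(\omega)\ge0$. A critical point is a *strict saddle* if $\kappa_f(\omega)<0$, and a *non-degenerate local minimum* if $\kappa_f(\omega)>0$. A *non-strict saddle* is a second-order critical point that is not a local minimum.

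If $f$ is twice differentiable at $\omega$, then $\kappa_f(\omega)$ is the smallest Hessian eigenvalue when the gradient vanishes, and is $-\infty$ otherwise. Definition 1 thus extends the usual one [10, 14]. Theorems 2 and 3 describe *all* points with $\kappa_f\ge0$, so they hold whichever generalised gradient is used to define critical points.

### 2.1 Non-linear networks

A network has $L\ge2$ layers, with widths $n_0=d_x,n_1,\dots,n_L=d_y$. We write $n=n_{L-1}$. Hidden layer $\ell<L$ computes
$$f_\ell(z)=\phi_\ell(W_\ell z+b_\ell),$$
where $\phi_\ell$ is locally Lipschitz and need not act entrywise. The last layer is an unconstrained linear map $W_L\in\mathbb R^{d_y\times n}$. We collect the parameters in $\theta$. Two classes will be central.

- In a **homogeneous network**, each $\phi_\ell$ is continuous and piecewise linear with finitely many pieces, and $\phi_\ell(ca)=c\,\phi_\ell(a)$ for $c>0$. The matrix $W_1$ and the biases range over linear subspaces, and $W_2,\dots,W_{L-1}$ range over affine subspaces. This allows identity, ReLU, leaky ReLU and maxout units, convolutions, pooling and residual hidden blocks, with or without hidden biases.
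- In a **tanh network**, $f_\ell(z)=\tanh(W_\ell z)$ entrywise, and all $p=\sum_\ell n_\ell n_{\ell-1}$ weights are free. As in [14], there are no biases.

### 2.2 Predictive coding

We use the energy of [12, Chapter 2] with a linear last layer. The hidden activities are $Z=(Z_1,\dots,Z_{L-1})$, where $Z_\ell\in\mathbb R^{n_\ell\times N}$, and we set $Z_0=X$. With $f_\ell$ applied to each column,
$$E_\ell=Z_\ell-f_\ell(Z_{\ell-1})\quad(\ell<L),\qquad E_L=Y-W_LZ_{L-1},\qquad \mathcal F(\theta,Z)=\frac12\sum_{\ell=1}^L\|E_\ell\|^2. \tag{1}$$
The equilibrated energy is
$$\mathcal F^*(\theta)=\min_Z\mathcal F(\theta,Z). \tag{2}$$
The minimum exists, because bounded errors give bounded activities layer by layer. For linear networks, (2) is the function studied in [14].

## 3 Theoretical results

### 3.1 Saddles with redundant activities

At the saddles treated in [14], the last hidden layer is silent. Negative curvature requires much less: one linear relation among its neurons is enough.

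> **Theorem 1 (Strictness of rank-deficient saddles).** Consider any network and any data. Suppose that at $(\theta,Z)$ the gradient of $\mathcal F$ with respect to $(W_L,Z_{L-1})$ vanishes, that $E_L\ne0$, and that $q^TZ_{L-1}=0$ for a unit vector $q$. Then $\kappa_{\mathcal F}(\theta,Z)<0$. If $Z$ attains the minimum in (2), then
> $$\kappa_{\mathcal F^*}(\theta)\le-\frac{\|E_L\|_{\rm op}^2}{1+\|W_Lq\|^2}. \tag{3}$$
> If $n\ge N$, every second-order critical point of $\mathcal F$ or $\mathcal F^*$ has zero energy.

The proof is in §A.3.2. At the zero-rank saddles of [14] we have $W_L=0$, $Z_{L-1}=0$ and $E_L=Y$. The bound is then $-\|Y\|_{\rm op}^2$ at every depth. By the Hessian formula of [14], it is attained at the origin of a linear network with $L\ge3$.

### 3.2 All saddles of homogeneous networks

Theorem 1 leaves open the case of full-rank activities, which is the main difficulty when the network is narrow relative to the dataset. For homogeneous networks we settle it for almost all labels.

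> **Theorem 2 (Homogeneous networks).** Fix a homogeneous network and any inputs $X$. For all $Y$ outside a closed set of Lebesgue measure zero, every second-order critical point of $\mathcal F$ or $\mathcal F^*$ is a global minimum. Hence every critical point is a global minimum or a strict saddle.
>
> At such a minimum, the forward pass outputs a best approximation of $Y$ of rank at most $n$. In particular, it fits the labels exactly if $n\ge\min(d_y,N)$.

The proof (§A.3.3) starts from a rescaling that forces all hidden errors to vanish at a second-order critical point. The last hidden layer must then span an invariant subspace of $Y^TY$. If sub-optimal points of this kind existed for an open set of labels, the network could follow this subspace as the labels rotate. Applying the same change of hidden weights to the *unrotated* labels gives a quadratic decrease in energy.

### 3.3 All saddles of tanh networks

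Tanh has no rescaling symmetry, and hidden errors need not vanish at critical points. The conjecture holds here for a different reason.

> **Theorem 3 (Tanh networks).** Fix a tanh network with $p$ weights, and let $N>2p$. For all $(X,Y)$ outside a closed set of Lebesgue measure zero, the Hessian of $\mathcal F$ at every critical point either has a negative eigenvalue or is positive definite. Every critical point of $\mathcal F^*$ is then a strict saddle or a non-degenerate local minimum.

This is not the usual statement that a generic perturbation of a function is Morse. The data enter only the first and last terms of (1), and degenerate critical points, such as the origin when $L\ge3$, persist for every dataset. The theorem says that all of them have negative curvature.

The proof is in §§A.3.4–A.3.7. Its key step is a decoupling lemma. An algebraic identity that holds along any branch of inference equilibria continues to hold when the input, the output error and the individual layers are varied independently. We use this to show that, at a second-order critical point, the data can move the weights in every direction. Such a point cannot remain degenerate on an open set of datasets.

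## 4 Examples

**Theorems 2 and 3 fail for the loss.** Take a fully connected ReLU or tanh network without biases, with $L\ge3$ and $X\neq0$. Its output is $O(\|\theta\|^L)$, so the origin is second-order critical for the MSE loss. For a suitable $\theta$, the output at $\epsilon\theta$ is $\epsilon^L\hat Y+o(\epsilon^L)$ as $\epsilon\downarrow0$, with $\hat Y\ne0$. Almost every $Y$ has $\langle Y,\hat Y\rangle\ne0$, and changing the sign of $W_L$ if necessary makes this product positive. The origin is then a non-strict saddle, as in the linear case [17].

**Exceptional labels exist up to width $N-1$.** The next result shows that Theorem 2 cannot hold for all labels, and that the condition $n\ge N$ in Theorem 1 is sharp. It is proved in §A.3.8.

> **Proposition 4.** Let $2\le n<N$ and let $X$ have linearly independent columns. Label the first $n$ samples $(1,0)^T$ and the others $(0,1)^T$. For the bias-free ReLU network with one hidden layer of width $n$, the function $\mathcal F^*$ has a non-strict saddle and a sub-optimal local minimum.

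**Tanh networks can have sub-optimal minima.** With one input, one hidden neuron and one output,
$$\mathcal F^*=\frac{\sum_i\big(y_i-w_2\tanh(w_1x_i)\big)^2}{2(1+w_2^2)}.$$
Take $N\ge5$ distinct positive inputs and $y_i=\tanh x_i$. The vectors $(x_i\operatorname{sech}^2x_i,\ \tanh x_i)$ span $\mathbb R^2$, so $(1,1)$ is a non-degenerate minimum. By the implicit function theorem it persists for nearby data, and for almost all such data its energy is positive. The infimum is zero, as one sees by taking $w_1=0$ and $w_2\to\infty$. Thus "local" cannot be replaced by "global" in Theorem 3.

## 5 Discussion

We have shown that the strict saddle property of the PC energy does not depend on linearity. It holds generically for homogeneous networks at every sample size, and for tanh networks once $N>2p$.

### 5.1 Implications

The fast escape from the origin that [14] observed in non-linear networks is consistent with the depth-independent bound (3). Theorems 2 and 3 add that, under their hypotheses, no other saddle lacks negative curvature. For ReLU networks, Theorem 2 also excludes sub-optimal local minima without any overparameterisation, although the MSE loss is known to have them [29].

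In practice, inference may stop at a local minimiser $Z$ of $\mathcal F(\theta,\cdot)$. The relevant landscape is then obtained by restricting the minimum in (2) to a small ball around $Z$. A second-order critical point of this landscape still gives one of $\mathcal F$, by the proof of Lemma 5(a). Our statements about $\mathcal F$ therefore cover these equilibria too.

### 5.2 Limitations

For tanh networks, Theorems 1 and 3 cover $N\le n$ and $N>2p$. We do not settle the range in between. We also do not extend Theorem 3 to other smooth activations, or treat the variant of PC with errors $z_\ell-W_\ell\phi(z_{\ell-1})$. One-hot labels form a null set, and Proposition 4 shows that they can be exceptional.

Our results concern geometry and do not imply convergence of training. Indeed, the infimum of the energy need not be attained. In a homogeneous network, let $AB$ be a best approximation of $Y$ of rank at most $n$, where $B$ has $n$ rows. Set $W_1$, the biases and $Z_1,\dots,Z_{L-2}$ to zero, and take $Z_{L-1}=\epsilon B$ and $W_L=A/\epsilon$. As $\epsilon\to0$ the energy approaches its infimum, while the forward pass outputs zero. For generic labels, if the network cannot output $AB$, Theorem 2 shows that there is no local minimum at all.

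## A Appendix

### A.1 General notation and definitions

We repeatedly use the following consequence of Definition 1. If $\omega$ is second-order critical for $f$, and $\gamma$ is a $C^1$ map with $\gamma(0)=\omega$, then
$$f(\gamma(\tau))\ge f(\omega)-o(\|\tau\|^2). \tag{4}$$
In particular, if $f\circ\gamma$ is $C^2$, it has zero gradient and positive semi-definite Hessian at $0$.

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [5]. This includes every set described by a first-order formula built from real polynomials, inequalities and $\exp$. For homogeneous and tanh networks, the energy is a definable function of weights, activities and data, and second-order criticality is a definable condition. We use three standard facts [4, 5].

- **(D1)** A definable subset of $\mathbb R^a$ has empty interior if and only if its dimension is less than $a$. Its closure then has measure zero. A finite union of such sets has empty interior.
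- **(D2)** Definable maps do not increase dimension. If a definable set projects to a set of dimension at most $a$, with fibres of dimension at most $b$, then its dimension is at most $a+b$.
- **(D3)** If the projection to $\mathbb R^a$ of a definable set $\Gamma\subset\mathbb R^a\times\mathbb R^b$ has non-empty interior, then $\Gamma$ contains the graph of a real-analytic map on an open ball of $\mathbb R^a$. This combines definable choice with analytic cell decomposition.

We also use the following case of [2, Theorem 3].

**Ax–Schanuel theorem.** *Let $g_1,\dots,g_m$ be real-analytic functions on an open ball, no non-trivial rational linear combination of which is constant. Then the field $\mathbb R(g_1,\dots,g_m,\exp g_1,\dots,\exp g_m)$ has transcendence degree over $\mathbb R$ at least $m$ plus the generic rank of the Jacobian of $(g_1,\dots,g_m)$.*

### A.2 Related work

#### A.2.1 Theories of predictive coding

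**PC and other algorithms.** Relations between PC, backpropagation and target propagation are developed in [20, 28]. Stability of the dynamics is studied in [19], and the choice of activation in [8].

**The energy landscape.** The origin of a linear network with one hidden unit was analysed in [15]. The closest work to ours is [14], which treats zero-rank saddles of linear networks of any depth and poses the conjecture. Its formula for the equilibrated energy was later used to study large width and depth [13].

#### A.2.2 Saddle points and neural networks

**The loss landscape.** Critical points of the MSE loss of linear networks are classified in [1, 3, 17]. Non-linear networks have further degenerate saddles and sub-optimal minima [9, 26, 29]. Positive results typically assume a very wide layer [22].

**Origins of the techniques.** That rank-deficient second-order critical points are optimal is a familiar principle in low-rank optimisation [16], and Theorem 1 is a version of it. The rescaling in Theorem 2 is the usual symmetry of ReLU networks [21]. The related tendency of latent activities to shrink while weights grow is known from sparse coding [23]. Rotating one singular direction into another goes back to [3]. Our step is to show that, for generic labels, a non-linear network must be able to realise this rotation.

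Generic second-order properties of tame functions under arbitrary linear perturbations are studied in [6], whereas we can perturb only the data. The dimension count in Lemma 10 is of the type used in [24]. Lemma 9 is an analogue, for inference equilibria, of identifiability results for feedforward tanh networks [7, 11, 25, 27].

### A.3 Proofs and derivations

#### A.3.1 From the joint energy to the equilibrated energy

**Lemma 5.**

*(a) If $\kappa_{\mathcal F^*}(\theta)\ge0$, then $\kappa_{\mathcal F}(\theta,Z)\ge0$ for every minimiser $Z$ in (2).*

*(b) If $\kappa_{\mathcal F}(\theta,Z)>0$ for every minimiser $Z$, then $\kappa_{\mathcal F^*}(\theta)>0$.*

*Proof.* For (a), we have $\mathcal F(\theta',Z')\ge\mathcal F^*(\theta')\ge\mathcal F(\theta,Z)-o(\|\theta'-\theta\|^2)$.

For (b), let $\theta^k\to\theta$ realise the lower limit defining $\kappa_{\mathcal F^*}(\theta)$, and let $Z^k$ be a minimiser at $\theta^k$. For each fixed $Z'$ we have $\mathcal F(\theta^k,Z^k)\le\mathcal F(\theta^k,Z')$. Hence the $Z^k$ are bounded, and a subsequence converges to a minimiser $Z$ at $\theta$. Take $0<c<\kappa_{\mathcal F}(\theta,Z)$. For large $k$ in this subsequence,
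$$\mathcal F^*(\theta^k)-\mathcal F^*(\theta)=\mathcal F(\theta^k,Z^k)-\mathcal F(\theta,Z)\ge\tfrac c2\|\theta^k-\theta\|^2.\qquad\square$$

It therefore suffices to prove Theorems 2 and 3, and the last assertion of Theorem 1, for $\mathcal F$.

#### A.3.2 Strictness of rank-deficient saddles (Theorem 1)

The energy is polynomial in $(W_L,Z_{L-1})$. Its gradient in these variables vanishes exactly when
$$E_LZ_{L-1}^T=0,\qquad E_{L-1}=W_L^TE_L. \tag{5}$$
Choose unit vectors $u,v$ with $u^TE_Lv=\sigma:=\|E_L\|_{\rm op}$. Replace $W_L$ by $W_L+\alpha uq^T$ and $Z_{L-1}$ by $Z_{L-1}+\beta qv^T$. Since $q^TZ_{L-1}=0$, the last two errors become
$$E_{L-1}+\beta qv^T,\qquad E_L-\beta(W_Lq+\alpha u)v^T.$$
By (5), the energy changes by exactly
$$\tfrac12\beta^2\big(1+\|W_Lq+\alpha u\|^2\big)-\alpha\beta\sigma.$$
Put $\eta=1+\|W_Lq\|^2$ and $\beta=\alpha\sigma/\eta$. The change is then $-\alpha^2\sigma^2/(2\eta)+O(|\alpha|^3)$, so $\kappa_{\mathcal F}(\theta,Z)<0$. The weights have moved a distance $|\alpha|$, and $\mathcal F^*\le\mathcal F$. This gives (3) when $Z$ is a minimiser.

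Now let $n\ge N$ and let $(\theta,Z)$ be second-order critical, so that (5) holds. If $E_L\ne0$, then (5) gives $\operatorname{rank}Z_{L-1}\le N-1<n$, which contradicts what we have just proved. So $E_L=0$.

Suppose that some error is non-zero, and let $k<L$ be the largest index with $E_k\ne0$. Replacing $Z_k$ by $Z_k-\epsilon E_k$ lowers the $k$th term of (1) at first order. It raises the next term by only $O(\epsilon^2)$, since the next layer is locally Lipschitz. This contradicts (4), so all errors vanish. $\square$

#### A.3.3 Homogeneous networks (Theorem 2)

Let $m=\min(d_y,N)$ and let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $Y$. Since $W_LZ_{L-1}$ has rank at most $n$, the Eckart–Young theorem gives
$$\mathcal F\ge\mathcal F_{\min}(Y):=\tfrac12\sum_{n<j\le m}\sigma_j^2.$$
Call a second-order critical point *bad* if its energy exceeds $\mathcal F_{\min}(Y)$.

**Step 1: hidden errors vanish.** For $c>0$, multiply $W_1$, all biases and all hidden activities by $c$, and divide $W_L$ by $c$. This respects the constraints on the parameters. It multiplies every hidden error by $c$ and preserves $E_L$, so the energy becomes
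$$\tfrac12c^2\sum_{\ell<L}\|E_\ell\|^2+\tfrac12\|E_L\|^2.$$
At a second-order critical point the derivative at $c=1$ vanishes. Hence $E_\ell=0$ for all $\ell<L$. Writing $K=Z_{L-1}$, equations (5) become
$$E_LK^T=0,\qquad W_L^TE_L=0. \tag{6}$$

**Step 2: a bad point gives an invariant subspace.** At a bad point $E_L\ne0$, so $K$ has rank $n$ by Theorem 1. Let $\Pi=K^T(KK^T)^{-1}K$ be the orthogonal projector onto its row space. The first equation in (6) gives
$$W_L=YK^T(KK^T)^{-1},\qquad Y\Pi=W_LK,\qquad Y(I-\Pi)=E_L.$$
The second gives $\Pi Y^TY(I-\Pi)=K^TW_L^TE_L=0$. Thus $\Pi$ commutes with $Y^TY$.

**Step 3: a smooth family of bad points.** The set of labels admitting a bad point is definable. Suppose that it has non-empty interior. By (D3), there is an open ball of labels $Y'$ on which a bad point $\omega(Y')$ can be chosen analytically. Fix $Y$ in this ball with $\sigma_1>\dots>\sigma_m>0$, and let $v_1,\dots,v_m$ be its right singular vectors.

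Each $\sigma_j^2$ is a simple eigenvalue of $Y^TY$. By Step 2, $\Pi v_j\in\{0,v_j\}$, and the energy at $\omega(Y)$ is $\frac12\sum_{j:\,\Pi v_j=0}\sigma_j^2$. Let $k$ be the smallest index with $\Pi v_k=0$. Since the point is bad, $k$ exists and $k\le n$.

The range of $\Pi$ has an orthonormal basis of $n$ eigenvectors of $Y^TY$. Only $k-1$ of them have eigenvalue at least $\sigma_k^2$. Hence there is a unit vector $w$ with
$$\Pi w=w,\qquad Y^TYw=\mu w,\qquad 0\le\mu<\sigma_k^2.$$

**Step 4: the descent curve.** Let $Q_\tau$ be the rotation of $\mathbb R^N$ that fixes $\{v_k,w\}^\perp$ and satisfies
$$Q_\tau v_k=\cos\tau\,v_k+\sin\tau\,w,\qquad Q_\tau w=-\sin\tau\,v_k+\cos\tau\,w.$$
For small $\tau$, let $K_\tau$ and $\Pi_\tau$ be the matrices of Step 2 at $\omega(YQ_\tau)$. Then $\Pi_\tau$ commutes with $Q_\tau^TY^TYQ_\tau$, so the projector $P_\tau=Q_\tau\Pi_\tau Q_\tau^T$ commutes with $Y^TY$. Thus $P_\tau v_j\in\{0,v_j\}$, and continuity gives $P_\tau v_j=\Pi v_j$ for all $j\le m$.

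Consider the sum
$$\|Y\Pi_\tau\|^2=\sum_{j\le m}\sigma_j^2\,\|P_\tau Q_\tau v_j\|^2.$$
Its $k$th term equals $\sigma_k^2\sin^2\tau\,\|P_\tau w\|^2$. If $\mu>0$, then $w=\pm v_j$ for one $j$, and that term equals $\mu\cos^2\tau$. All other terms are constant. Since $P_\tau w\to w$,
$$\|Y\Pi_\tau\|^2-\|Y\Pi\|^2=\big(\sigma_k^2\|P_\tau w\|^2-\mu\big)\sin^2\tau=(\sigma_k^2-\mu)\tau^2+o(\tau^2).$$

Define $\gamma(\tau)$ by taking the hidden parameters and activities of $\omega(YQ_\tau)$, together with the last layer $YK_\tau^T(K_\tau K_\tau^T)^{-1}$. This is an analytic curve through $\omega(Y)$. Its hidden errors vanish by Step 1, since their definition does not involve the labels or $W_L$. For the original labels $Y$, we therefore have
$$\mathcal F(\gamma(\tau))=\tfrac12\|Y(I-\Pi_\tau)\|^2=\mathcal F(\omega(Y))-\tfrac12(\sigma_k^2-\mu)\tau^2+o(\tau^2).$$
This contradicts (4).

By (D1), the labels admitting a bad point lie in a closed null set. For all other labels, every second-order critical point attains $\mathcal F_{\min}(Y)$ and so is a global minimum. By Step 1 its activities are those of the forward pass. The output is therefore a best approximation of $Y$ of rank at most $n$. $\square$

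#### A.3.4 Second-order critical points of tanh networks

From here to the end of §A.3.7, the network is a tanh network. Write a sample as $s=(x,y)\in\mathbb R^d$, where $d=d_x+d_y$. Then
$$\mathcal F=\sum_{i=1}^Nh(\theta,z^i,s^i),$$
where $h$ is the energy of one sample and $z=(z_1,\dots,z_{L-1})$. Subscripts on $h$ denote derivatives. With $z_0=x$, put, for $\ell<L$,
$$a_\ell=W_\ell z_{\ell-1},\quad t_\ell=\tanh a_\ell,\quad e_\ell=z_\ell-t_\ell,\quad \Lambda_\ell=\operatorname{diag}(1-t_\ell^2),\quad\delta_\ell=\Lambda_\ell e_\ell.$$
Put also $\delta_L=r=y-W_Lz_{L-1}$. Then
$$h_{z_\ell}=e_\ell-W_{\ell+1}^T\delta_{\ell+1},\qquad h_{W_\ell}=-\delta_\ell z_{\ell-1}^T. \tag{7}$$
Let $A_\ell,T_\ell,\Delta_\ell$ be the matrices whose columns are the $a_\ell,t_\ell,\delta_\ell$ of the $N$ samples. At a critical point of $\mathcal F$,
$$E_\ell=W_{\ell+1}^T\Delta_{\ell+1},\qquad\Delta_{\ell+1}Z_\ell^T=0\qquad(1\le\ell<L). \tag{8}$$
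Since each $\Lambda_\ell$ is invertible, $\Delta_\ell=0$ if and only if $E_\ell=0$. By (8), $E_{\ell+1}=0$ implies $E_\ell=0$.

Define linear subspaces $\mathcal U_\ell\subset\mathbb R^{n_\ell}$, depending only on $\theta$, by
$$\mathcal U_1=\operatorname{range}W_1,\qquad\mathcal U_{\ell+1}=\operatorname{span}\{W_{\ell+1}\tanh a:\ a\in\mathcal U_\ell\}.$$
Call hidden layer $\ell$ *full* if $\tanh(\mathcal U_\ell)$ spans $\mathbb R^{n_\ell}$. Layer $0$ is full by convention.

**Lemma 6.** *Let $(\theta,Z)$ be second-order critical with $E_L\ne0$. Let $k\ge1$ be the smallest index with $E_{k+1}\ne0$. Then layers $k,\dots,L-1$ are full.*

*Proof.* Fix $k\le\ell<L$. Then $\Delta_{\ell+1}\ne0$, so there are vectors $u,v$ with $u^T\Delta_{\ell+1}v\ne0$.

Suppose that $q^TZ_\ell=0$ for a unit vector $q$. Let $\psi(\alpha,\beta)$ be the energy after adding $\alpha uq^T$ to $W_{\ell+1}$ and $\beta qv^T$ to $Z_\ell$. The product $W_{\ell+1}Z_\ell$ changes by $\beta W_{\ell+1}qv^T+\alpha\beta uv^T$. Hence $\psi_{\alpha\alpha}(0)=0$ and $\psi_{\alpha\beta}(0)=-u^T\Delta_{\ell+1}v\ne0$. The Hessian of $\psi$ is indefinite, contradicting (4). So $Z_\ell$ has full row rank.

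By (8), $E_\ell Z_\ell^T=0$. Thus $T_\ell Z_\ell^T=Z_\ell Z_\ell^T$ is invertible, and $T_\ell$ also has full row rank.

Since $E_1,\dots,E_{k-1}$ vanish, $A_k$ is given by the forward pass, so its columns lie in $\mathcal U_k$. If $\ell\ge k$ and the columns of $A_\ell$ lie in $\mathcal U_\ell$, then layer $\ell$ is full, because $T_\ell$ has full row rank. For $\ell<L-1$ it follows that $\mathcal U_{\ell+1}=\operatorname{range}W_{\ell+1}$, which contains the columns of $A_{\ell+1}$. The lemma follows by induction. $\square$

#### A.3.5 Decoupling the layers at equilibrium

Fix any $\theta$. A *branch* is a real-analytic map $s\mapsto z(s)$, defined on an open ball of $\mathbb R^d$, such that $h_z(\theta,z(s),s)=0$.

Define matrices $J_\ell$, polynomial in $t=(t_1,\dots,t_{L-1})$, by
$$J_L=I,\qquad J_\ell=J_{\ell+1}W_{\ell+1}\Lambda_\ell.$$
By (7), along a branch we have
$$\delta_\ell=J_\ell^Tr,\qquad z_\ell=t_\ell+W_{\ell+1}^TJ_{\ell+1}^Tr,\qquad y=r+W_Lz_{L-1}. \tag{9}$$
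So $z$, $y$ and $a=(a_1,\dots,a_{L-1})$ are polynomials in $(x,r,t)$. Write $a=\Psi(x,r,t)$ for the last of these. It satisfies
$$\Psi(x,0,t)=(W_1x,\ W_2t_1,\ \dots,\ W_{L-1}t_{L-2}). \tag{10}$$

**Lemma 7 (Decoupling).** *Let $P$ be a real polynomial such that $P(x,r,t)$ vanishes identically along some branch. Then*
$$P(x',r',\tanh a')=0\quad\text{for all }x'\in\mathbb R^{d_x},\ r'\in\mathbb R^{d_y},\ a'\in\mathcal U_1\times\dots\times\mathcal U_{L-1}.$$

*Proof.* Regard all quantities as analytic functions of $s$. Modulo real constants, the coordinates of $a$ generate a finitely generated torsion-free abelian group. Choose integer combinations $g=(g_1,\dots,g_\rho)$ of these coordinates that form a basis of this group, allowing $\rho=0$. Then
$$a=Mg+c$$
for an integer matrix $M$ and a constant real vector $c$. No non-trivial rational combination of the $g_j$ is constant.

We first show that the coordinates of $x$, $r$ and $\exp g$ are algebraically independent over $\mathbb R$. For each non-zero rational vector $(q,q')$, the function $q^Tg+\lambda\,q'^Ts$ is constant for at most one real $\lambda$. We can therefore choose $\lambda\ne0$ such that the Ax–Schanuel theorem applies to the $\rho+d$ functions $(g,\lambda s)$. Their Jacobian has rank $d$, so $\mathbb R(s,g,\exp g,\exp\lambda s)$ has transcendence degree at least $\rho+2d$. Removing the $d$ generators $\exp\lambda s$ gives
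$$\operatorname{trdeg}_{\mathbb R}\mathbb R(s,g,\exp g)\ge\rho+d.$$
Since $M$ is an integer matrix, $t=\tanh(Mg+c)$ is rational in $\exp g$. By (9), $s$ and $g$ are polynomials in $(x,r,t)$. Hence
$$\mathbb R(s,g,\exp g)\subset\mathbb R(x,r,\exp g).$$
The field on the right has $d+\rho$ listed generators, so they are algebraically independent.

Now $P(x,r,\tanh(Mg+c))$ is a rational expression in these generators, and it vanishes. It must be the zero rational function. Its denominators are positive whenever positive numbers are substituted for $\exp g$. With $\mathcal A=c+\operatorname{range}M$, we conclude that
$$P(x',r',\tanh a')=0\quad\text{for all }x',\ r'\text{ and all }a'\in\mathcal A. \tag{11}$$
This holds for every polynomial that vanishes along the branch.

It remains to show that $\mathcal A\supset\mathcal U_1\times\dots\times\mathcal U_{L-1}$. For every real $q$ with $q^TM=0$, the polynomial $q^T(\Psi-c)$ vanishes along the branch. Applying (11) to these polynomials with $r'=0$, and using (10), shows that each map
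$$\Phi_{x'}(a')=(W_1x',\ W_2\tanh a'_1,\ \dots,\ W_{L-1}\tanh a'_{L-2})$$
sends $\mathcal A$ into itself.

Applying $\Phi_0$ a total of $L-1$ times gives $0\in\mathcal A$, so $\mathcal A$ is a linear subspace. The vectors $\Phi_{x'}(0)$ show that it contains $\mathcal U_1$, placed in the first block with zeros elsewhere. If it contains $\mathcal U_\ell$ placed in block $\ell<L-1$, then applying $\Phi_0$ and taking spans shows that it contains $\mathcal U_{\ell+1}$ placed in block $\ell+1$. Summing these subspaces completes the proof. $\square$

**Lemma 8.** *The determinant of $h_{zz}$ does not vanish identically along any branch.*

*Proof.* The entries of $h_{zz}$ are polynomials in $t$ and the hidden errors. By (9), along a branch they are polynomials in $(r,t)$. At $(r,t)=(0,0)$ this polynomial matrix represents the quadratic form
$$\zeta\mapsto\sum_{\ell=1}^L\|\zeta_\ell-W_\ell\zeta_{\ell-1}\|^2,\qquad\zeta_0=0,\quad\zeta_L=0,$$
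which is positive definite. If the determinant vanished along a branch, Lemma 7 would force it to vanish at $(0,0)$. $\square$

Call a neuron *live* if it is an output neuron, or is joined to one by a directed path of non-zero weights. Call the weight $(W_\ell)_{jj'}$ *visible* if neuron $j$ of layer $\ell$ is live and layers $\ell-1,\dots,L-1$ are full. Let $\Omega(\theta)$ be the set of positions of the visible weights. It depends definably on $\theta$, since each span above consists of linear combinations of boundedly many vectors.

For a direction $V=(V_1,\dots,V_L)\in\mathbb R^p$, write $V_\Omega$ for its entries at the positions in $\Omega$.

**Lemma 9.** *If $\langle V,h_\theta\rangle$ is constant along some branch, then $V_{\Omega(\theta)}=0$.*

*Proof.* Put $t_0=x$. By (7) and (9),
$$-\langle V,h_\theta\rangle=r^T\sum_{\ell=1}^LJ_\ell V_\ell t_{\ell-1}+\sum_{\ell=2}^Lr^TJ_\ell V_\ell W_\ell^TJ_\ell^Tr.$$
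Subtract the constant value, apply Lemma 7, and take the part that is linear in $r'$. This gives
$$\sum_{\ell=1}^LJ_\ell V_\ell t_{\ell-1}=0, \tag{12}$$
where now $t_0\in\mathbb R^{d_x}$ and the $t_\ell\in\tanh(\mathcal U_\ell)$ vary independently. Each of these sets is symmetric about zero. The $\ell$th term of (12) is odd in $t_{\ell-1}$, and all other terms are even in $t_{\ell-1}$. Hence every term vanishes separately.

Suppose that layers $\ell-1,\dots,L-1$ are full. The values of $t_{\ell-1}$ span $\mathbb R^{n_{\ell-1}}$, and $J_\ell$ does not depend on $t_{\ell-1}$. So $J_\ell V_\ell=0$. For $\ell=L$ this says that $V_L=0$. For $\ell<L$, its $(j_L,j')$ entry reads
$$\sum_{j_\ell,\dots,j_{L-1}}(V_\ell)_{j_\ell j'}\prod_{k=\ell}^{L-1}(W_{k+1})_{j_{k+1}j_k}\,\big(1-t_{k,j_k}^2\big)=0. \tag{13}$$

In a full hidden layer $k$, the functions $1-t_{k,j}^2$ on $\mathcal U_k$ are linearly independent. To see this, note that by fullness no coordinate vanishes identically on $\mathcal U_k$, and no two coordinates agree identically up to sign. So there is $a'\in\mathcal U_k$ whose entries have distinct non-zero absolute values. Along the ray $\tau a'$, the functions $\operatorname{sech}^2(\tau a'_j)$ decay at distinct exponential rates, which proves independence.

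The layers vary independently, so the products $\prod_k(1-t_{k,j_k}^2)$ in (13) are linearly independent too. Every coefficient in (13) therefore vanishes. Choosing a path of non-zero weights from a live neuron $j_\ell$ gives $(V_\ell)_{j_\ell j'}=0$. $\square$

#### A.3.6 Generic datasets

Let $B(\theta,V)$ be the set of samples $s\in\mathbb R^d$ for which there is a $z$ with $h_z=0$ that satisfies at least one of the following:
$$\langle V,h_\theta\rangle=0, \tag{14}$$
$$h_{z\theta}V+h_{zz}\zeta=0\quad\text{and}\quad h_{s\theta}V+h_{sz}\zeta=0\quad\text{for some }\zeta. \tag{15}$$

**Lemma 10.** *Let $N>2p$. There is a definable set $\mathcal N\subset\mathbb R^{Nd}$ with empty interior such that every dataset $(s^1,\dots,s^N)\notin\mathcal N$ has the following properties.*

*(a) If $s^i\in B(\theta,V)$ for at least $2p$ indices $i$, then $V_{\Omega(\theta)}=0$.*

*(b) Every critical point of $\mathcal F$ has $E_L\ne0$.*

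*Proof.* We claim that $B(\theta,V)$ has empty interior whenever $V_{\Omega(\theta)}\ne0$. Otherwise, (D1) and (D3) give a branch along which either (14) always holds or (15) always holds. In the first case, $\langle V,h_\theta\rangle$ is constant along the branch. In the second, differentiating $h_z=0$ gives $h_{zs}+h_{zz}\partial_sz=0$. The gradient of $\langle V,h_\theta\rangle$ along the branch is then
$$h_{s\theta}V+(\partial_sz)^Th_{z\theta}V=-\big(h_{zs}+h_{zz}\partial_sz\big)^T\zeta=0,$$
so this function is again constant. Both cases contradict Lemma 9, which proves the claim.

Rescaling $V$ does not change $B(\theta,V)$, so we may take $\|V\|=1$. The pairs $(\theta,V)$ with $\|V\|=1$ and $V_{\Omega(\theta)}\ne0$ form a definable set of dimension at most $2p-1$. By the claim and (D2), the $2p$-tuples of samples that lie in $B(\theta,V)$ for one such pair form a set of dimension at most
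$$(2p-1)+2p(d-1)<2pd.$$
Taking the union over all choices of $2p$ indices shows that (a) fails only on a definable set with empty interior.

If a critical point has $E_L=0$, then all errors vanish by (8), so $Y$ is the network output on $X$. Such datasets form a definable set of dimension at most $Nd_x+p<Nd$. We add it to $\mathcal N$. $\square$

#### A.3.7 Non-degeneracy in tanh networks (Theorem 3)

Consider the datasets $\mathcal D=(s^1,\dots,s^N)$ for which $\mathcal F$ has a critical point whose Hessian $H$ is positive semi-definite and singular. They form a definable set. By (D1), it suffices to show that this set has empty interior. Suppose not.

Discard the datasets in $\mathcal N$. Partition the remaining pairs, each consisting of a dataset and such a critical point, according to:

- the index $k$ of Lemma 6, which exists by Lemma 10(b);
- the set $\Omega=\Omega(\theta)$;
- the set of positions of the zero weights;
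- the set of indices $i$ for which $h_{zz}(\theta,z^i,s^i)$ is singular.

This is a finite definable partition. By (D1) and (D3), there is an open ball of datasets outside $\mathcal N$ that carries an analytic family $\omega(\mathcal D)=(\theta,z^1,\dots,z^N)$ of such critical points, along which all four items are constant.

**Step 1: a test for directions.** Fix a point of the family and an index $i_0$. Let $\xi=(V,\zeta^1,\dots,\zeta^N)$ and $\lambda\in\mathbb R^p$. We claim that
$$H\xi=(\lambda,0)\ \text{ and }\ \lambda^T\partial_{s^i}\theta=0\text{ for all }i\ne i_0\quad\Longrightarrow\quad V_\Omega=0. \tag{16}$$
Here $(\lambda,0)$ has weight component $\lambda$ and zero activity components.

The activity components of $H\xi=(\lambda,0)$ say that $h_{z\theta}V+h_{zz}\zeta^i=0$ at every sample. Let $C_i$ be the partial derivative of $\nabla_\omega\mathcal F$ with respect to $s^i$. Differentiating $\nabla_\omega\mathcal F=0$ along the family gives $C_i=-H\,\partial_{s^i}\omega$. Hence, at each sample $i\ne i_0$,
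$$h_{s\theta}V+h_{sz}\zeta^i=C_i^T\xi=-(\partial_{s^i}\omega)^TH\xi=-(\partial_{s^i}\theta)^T\lambda=0.$$
So (15) holds at $N-1\ge2p$ samples, and Lemma 10(a) proves (16).

Taking $\lambda=0$ shows that every vector in $\ker H$ has $V_\Omega=0$.

**Step 2: the data move all visible weights.** We claim that, for each $i_0$, the derivative of $\theta_\Omega$ with respect to $(s^i)_{i\ne i_0}$ is surjective.

Let $\lambda$ be supported on $\Omega$ and orthogonal to the range of this derivative. By Step 1, $(\lambda,0)$ is orthogonal to $\ker H$. Since $H$ is symmetric, $(\lambda,0)=H\xi$ for some $\xi=(V,\zeta^1,\dots,\zeta^N)$. By (16), $V_\Omega=0$, and therefore
$$\xi^TH\xi=\langle\lambda,V\rangle=0.$$
As $H$ is positive semi-definite, this forces $H\xi=0$. So $\lambda=0$, which proves the claim.

**Step 3: all weights are visible.** By Step 2, no visible weight is constant along the family. The set of zero weights is constant, so all visible weights are non-zero.

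By Lemma 6, layers $k,\dots,L-1$ are full. All entries of $W_L$ are therefore visible, hence non-zero, and so every neuron of layer $L-1$ is live. Repeating this argument downwards shows that all entries of $W_L,\dots,W_{k+1}$ are visible and non-zero, and that every neuron of layer $k$ is live.

Suppose that $k\ge2$, so that $E_k=0$. Let $V_{k+1}=W_{k+1}$, and let all other blocks of $V$ be zero. By (7) and (8), at every sample
$$\langle V,h_\theta\rangle=-\delta_{k+1}^TW_{k+1}z_k=-e_k^Tz_k=0.$$
All $N$ samples then lie in $B(\theta,V)$, although $V_\Omega\ne0$. This contradicts Lemma 10(a). Hence $k=1$. The entries of $W_1$ are then visible too, so $\Omega$ contains every weight.

**Step 4: the contradiction.** Take a non-zero $\xi\in\ker H$. By Steps 1 and 3, its weight component is zero. Hence $h_{zz}\zeta^i=0$ at every sample, and $h_{zz}$ is singular at some sample $i_0$. By the choice of the family, it is singular at sample $i_0$ throughout the family.

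By Steps 2 and 3, the map $\mathcal D\mapsto(\theta(\mathcal D),s^{i_0})$ is a submersion into $\mathbb R^p\times\mathbb R^d$. Its image is open, so it contains $\{\theta_0\}\times U$ for some $\theta_0$ and some open ball $U$. With the weights fixed at $\theta_0$, every $s\in U$ thus admits a $z$ with $h_z=0$ and $\det h_{zz}=0$. By (D3), there is a branch along which $\det h_{zz}$ vanishes identically. This contradicts Lemma 8.

This proves the statement about $\mathcal F$. The statement about $\mathcal F^*$ follows from parts (a) and (b) of Lemma 5. $\square$

#### A.3.8 Exceptional labels for ReLU networks (Proposition 4)

With one hidden layer, inference is a quadratic problem. As in the linear case [14], solving it gives
$$\mathcal F^*=\tfrac12\sum_ir_i^TS^{-1}r_i,\qquad S=I+W_2W_2^T,\qquad r_i=y_i-W_2\operatorname{ReLU}(W_1x_i).$$
Let $\alpha,\beta\in\mathbb R^n$ be the rows of $W_2$, and put $m=N-n$. For $c>0$, let $A(c)\in\mathbb R^{n\times N}$ have entries $A_{jj}=c$ and $A_{ji}=-1$ for $i\ne j$. Define $\theta_c$ by
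$$W_1=A(c)(X^TX)^{-1}X^T,\qquad\alpha=\mathbf 1/c,\qquad\beta=0.$$
Then $2\mathcal F^*(\theta_c)=m$.

Near $\theta_c$, neuron $j$ is active only on sample $j$, where it takes the value $c_j=(W_1x_j)_j$. By the Cauchy–Schwarz inequality, $v^TS^{-1}v\ge v_2^2/S_{22}$ for every $v\in\mathbb R^2$. Summing over the samples gives
$$2\mathcal F^*-m\ \ge\ \frac{\sum_{j=1}^n(c_j^2-m)\beta_j^2}{1+\|\beta\|^2}. \tag{17}$$
Equality holds if all $c_j$ have a common value $c'$, with $\alpha=\mathbf 1/c'$ and $\beta\perp\mathbf 1$. Indeed, $S$ is then diagonal and every residual has first coordinate zero.

For $c>\sqrt m$, (17) shows that $\theta_c$ is a local minimum. It is sub-optimal, because the energy tends to zero when $W_1=0$ and $W_2$ is a growing multiple of a matrix of rank two.

For $c=\sqrt m$, the right side of (17) is $O(\|\theta-\theta_c\|^3)$, so $\theta_c$ is second-order critical. In the equality case, take $c'$ slightly below $c$ and a small non-zero $\beta\perp\mathbf 1$, which exists since $n\ge2$. This gives points of lower energy arbitrarily close to $\theta_c$. Hence $\theta_c$ is a non-strict saddle. $\square$
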